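# The Limit Value of Zero-Sum Games with Incomplete Information and a Piecewise Bilinear Average Game

Claude

*Autonomous unpublished manuscript*

*Abstract:* Finite zero-sum games with independent private information have piecewise bilinear values. This paper asks how much of that property passes to the limit value of the repeated game when the average game is itself piecewise bilinear. The property is preserved if one player is uninformed, and it can fail as soon as each player has two types. With two types for player 2 and sufficiently many for player 1, every nonempty compact convex set is affinely isomorphic to the set of priors on the types of player 1 that maximize the limit value, the other prior being fixed. The game and the isomorphism can be chosen rational exactly when the set is the intersection of a computable sequence of rational half-spaces.

## 1. Introduction

We work with the following repeated games.

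The data are finite sets $R,S,I,J$ and an $I\times J$ matrix $A^{rs}=(a^{rs}_{ij})$ for each $(r,s)\in R\times S$. Write $P,Q$ for the sets of probabilities on $R,S$. The types $r$ and $s$ are drawn once, independently, with laws $p\in P$ and $q\in Q$. Player 1, who maximizes, learns $r$, and player 2 learns $s$. They play $A^{rs}$ for $n$ stages, observing each other's moves and nothing else. The value for the mean payoff is $v_n(p,q)$, and $v=\lim v_n$ is the *limit value*. The *average game* is the matrix game $\sum p^rq^sA^{rs}$, and its value is $u(p,q)$.

A function on $P\times Q$ is *piecewise bilinear* if $P$ and $Q$ can be subdivided into finitely many polytopes $C_k$ and $D_l$ so that it is bilinear on every $C_k\times D_l$. *Ponssard/Sorin* [1980] proved that each $v_n$ is piecewise bilinear. In their section 4.3 they observe that $v$ need not be, and that $u$, which determines $v$, need not be either. One may therefore hope to extend their theorem to $v$ by assuming its conclusion for $u$. Failing that, one may hope to keep some restriction on the shape of the pieces. For instance, the maximizers of $v_n(\cdot,q)$ form a polytope, and one can ask what remains of this for
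$$M(q)=\{p\in P\mid p\text{ maximizes }v(\cdot,q)\}.$$

We show that, up to affine isomorphism, only compactness and convexity remain, even if $u$ is piecewise bilinear and $|S|=2$. Every nonempty compact convex subset of $\mathbf R^d$ occurs, as a lower-dimensional subset of $P$, with $|R|=18d+48$. For rational data, with no bound on $|R|$, there is exactly one further condition: the defining inequalities of the set can be listed by an algorithm.

The closest earlier results are explicit examples. *Mertens/Zamir* [1971–1972] gave limit values that are not piecewise bilinear, and *Mertens/Zamir* [1981] gave a rational game with a transcendental limit value. *Koessler/Laclau/Renault/Tomala* [2024] approximate $v$, for two types on each side, by games with finitely many beliefs. The possible functions $u$ with two states are characterized by *Ashkenazi-Golan/Solan/Zseleva* [2019]. I know of no earlier characterization of the sets $M(q)$, with or without an assumption on $u$.

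Section 2 contains the construction and section 3 the theorem. Section 4 gives applications, including a single rational game in which all convex sets of a given dimension appear, and identifies the cases in which piecewise bilinearity does extend. Section 5 solves an example with two types on each side.

## 2. The Construction

We use the theorem of *Mertens/Zamir* [1971–1972]. For each game there is a constant $c$ such that $|v_n-v|\le c/\sqrt n$ on $P\times Q$, and $v$ is the unique continuous solution of
$$v=\operatorname{Cav}\min(u,v),\qquad v=\operatorname{Vex}\max(u,v).\tag{1}$$
Here Cav is the concave envelope in $p$ and Vex is the convex envelope in $q$. In particular $v$ is concave in $p$ and convex in $q$, and
$$\operatorname{Vex}u\le v\le\operatorname{Cav}u.\tag{2}$$
The concave envelope of a continuous function on $P$ is attained by a convex combination of at most $|R|+1$ points.

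By a *piecewise linear* function we mean a difference of two maxima of finitely many affine functions. This class is closed under linear combinations, max and min.

*Lemma 1:* Let $f_k$ on $P$ and $g_k$ on $Q$ be finitely many piecewise linear functions. Then $\sum_k f_k(p)g_k(q)$ is piecewise bilinear and is the value of an average game. If the functions have rational coefficients, the payoffs can be taken rational.

*Proof:* For the first assertion, subdivide $P$ so that all the $f_k$ are linear on each piece, and subdivide $Q$ likewise.

By adding a constant to both maxima, write each factor as a difference of maxima of nonnegative linear forms. The product of two such maxima is the maximum of the products, and a sum of maxima is a maximum of sums. Hence
$$\sum_k f_kg_k=\max_{i\in I}b_i-\max_{j\in J}c_j$$
for finitely many bilinear forms $b_i,c_j$. Take $a^{rs}_{ij}=b_i^{rs}-c_j^{rs}$. ∎

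Now let $Y\subset\mathbf R^m$ and $\Phi\subset Y\times Y$ be nonempty polytopes. A *path* of $\Phi$ is an infinite sequence $(y_n)_{n\ge0}$ with $(y_n,y_{n+1})\in\Phi$ for all $n$. A point is *viable* if some path starts there. We associate with $(Y,\Phi)$ a game whose limit value recognizes the viable points.

Write the points of $\mathbf R\times\mathbf R^m\times\mathbf R^m$ as $p=(\kappa,y,y')$, and call $\kappa$ the *level* of $p$. Put
$$x_1(y)=(1,y,0),\qquad x_{-1}(y)=(-1,0,y),$$
and, for $\varepsilon=\pm1$,
$$X_\varepsilon=x_\varepsilon(Y),\qquad W_\varepsilon=\{2x_{-\varepsilon}(y)-x_\varepsilon(y')\mid (y,y')\in\Phi\}.$$
The polytope $X_\varepsilon$ lies at level $\varepsilon$, and $W_\varepsilon$ lies at level $-3\varepsilon$.

Choose a full-dimensional simplex with rational vertices containing these four polytopes, and identify it with $P$ through barycentric coordinates. Thus $|R|=2m+2$. Take $|S|=2$, and identify $Q$ with $[-3,3]$ through $t=6q^1-3$.

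For a finite union of polytopes $Z$, let $\delta(p,Z)=\min(1,\operatorname{dist}(p,Z))$, the distance being taken in the maximum norm. This is a piecewise linear function of $p$. Define
$$\begin{aligned}
u(p,\varepsilon)&=-\delta(p,X_1\cup X_{-1}\cup W_\varepsilon),\\
u(p,3\varepsilon)&=1-\varepsilon\kappa-3\,\delta(p,X_\varepsilon\cup W_\varepsilon),
\end{aligned}\tag{3}$$
and interpolate linearly in $t$ between $-3,-1,1,3$. By Lemma 1, $u$ is piecewise bilinear and is the value of an average game, which is rational if $Y$ and $\Phi$ are. Let $v$ be the corresponding limit value.

*Lemma 2:* We have $v(\cdot,1)\le0$, and for $y\in Y$:

(i) if $y$ is viable, then $v(x_1(y),t)\ge0$ for all $t$;

(ii) if $v(x_1(y),1)=0$, then $y$ is viable.

*Proof:* From (2) and (3),
$$v(p,\varepsilon)\le0,\qquad v(p,3\varepsilon)\le1-\varepsilon\kappa.\tag{4}$$

(i) For $w\in W_\varepsilon$, the values of $u(w,t)$ at $t=-3\varepsilon,-\varepsilon,\varepsilon,3\varepsilon$ are $-5,-1,0,4$. Hence $u(w,t)\ge2(\varepsilon t-1)$ for all $t$, and (2) gives
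$$v(w,t)\ge0\qquad\text{for }w\in W_\varepsilon,\ \varepsilon t\ge1.\tag{5}$$

Let $b$ be the infimum of $v(x_\varepsilon(y),t)$ over all viable $y$, both signs $\varepsilon$, and all $t$. Take a viable $y$, a viable successor $y'$ of $y$, and $p=x_\varepsilon(y)$.

If $\varepsilon t\ge-1$, then $u(p,t)=0$. If $\varepsilon t\le-1$, note that $p$ is the midpoint of $x_{-\varepsilon}(y')$ and a point of $W_{-\varepsilon}$. Concavity and (5) then give $v(p,t)\ge b/2$.

Thus $\max(u,v)(p,\cdot)\ge\min(0,b/2)$, and by (1) the same bound holds for $v(p,\cdot)$. Taking the infimum, we get $b\ge\min(0,b/2)$. Since $b$ is finite, $b\ge0$.

(ii) By (4), the set $F_\varepsilon=\{p\in P\mid v(p,\varepsilon)=0\}$ is compact and convex. We first show that
$$\text{every extreme point of }F_\varepsilon\text{ belongs to }X_\varepsilon\cup W_\varepsilon.\tag{6}$$

Let $p$ be such a point, and let $t=\varepsilon(1+\eta)$ with $0<\eta\le2$. Since $v(p,-\varepsilon)\le0=v(p,\varepsilon)$, convexity gives $v(p,t)\ge0$. By (1) there is a convex combination $p=\sum\lambda_kp_k$ of $|R|+1$ points with
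$$\sum\lambda_k\min(u,v)(p_k,t)\ge0.\tag{7}$$
Because $u(\cdot,\varepsilon)\le0$, we have $u(p_k,t)\le\frac\eta2u(p_k,3\varepsilon)$. Therefore
$$\sum\lambda_ku(p_k,3\varepsilon)\ge0.\tag{8}$$

Let $\eta\to0$ along a sequence for which the $\lambda_k$ and $p_k$ converge. The limits satisfy (8), and they satisfy (7) with $t=\varepsilon$. Both $u$ and $v$ are nonpositive at $t=\varepsilon$, so both vanish at every limit point $p_k$ of positive weight. These points lie in $F_\varepsilon$, so they equal $p$ by extremality.

We obtain $u(p,\varepsilon)=0$ and $u(p,3\varepsilon)\ge0$. The equality places $p$ in $X_1\cup X_{-1}\cup W_\varepsilon$. The inequality excludes $X_{-\varepsilon}$, on which $u(\cdot,3\varepsilon)=-1$. This proves (6).

Suppose now that $y\in Y$ and $p=x_\varepsilon(y)\in F_\varepsilon$. By convexity,
$$0=v(p,\varepsilon)\le\tfrac12v(p,-\varepsilon)+\tfrac12v(p,3\varepsilon).$$
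Both terms on the right are nonpositive by (4), so $p\in F_{-\varepsilon}$.

By (6), $p$ is then in the convex hull of the two convex sets $X_{-\varepsilon}\cap F_{-\varepsilon}$ and $W_{-\varepsilon}$. Their levels are $-\varepsilon$ and $3\varepsilon$, so each receives weight $1/2$. Hence there is $y'\in Y$ with
$$x_{-\varepsilon}(y')\in F_{-\varepsilon},\qquad 2x_\varepsilon(y)-x_{-\varepsilon}(y')\in W_{-\varepsilon}.$$
The map $(y,y')\mapsto2x_\varepsilon(y)-x_{-\varepsilon}(y')$ is injective, so $(y,y')\in\Phi$. Repeating this step with alternating signs produces a path from $y$. ∎

*Remark:* The cycle through the four positions $(\kappa,t)=(\pm1,\pm1)$ is modelled on the bi-martingales of *Aumann/Hart* [1986]. The use of extreme points in the study of (1) is standard [see *Laraki*, 2001].

The paths of a polytope form a convex set. Nevertheless, LP duality allows us to impose a nonlinear recursion on them. The idea of solving a complementarity problem by one linear program is found in *Mangasarian* [1976]. Below, $\xi_+$ is the coordinatewise positive part of $\xi$, and $\mathbf 1=(1,\dots,1)$.

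*Lemma 3:* Let $T$ be a rational $N\times N$ matrix, and let $(\xi_n^*)_{n\ge0}$ be a bounded sequence in $\mathbf R_+^N$ with $\xi^*_{n+1}=(T\xi_n^*)_+$. There are polytopes $\Omega_0\subset\Omega\subset\mathbf R^{2N+1}$ and $\Phi_1\subset\Omega\times\Omega$ such that:

(i) some path of $\Phi_1$ starts in $\Omega_0$;

(ii) along every such path, the first $N$ coordinates at time $n$ equal $\xi^*_n$.

The polytopes are rational if $\xi_0^*$ is.

*Proof:* Choose an integer $L$ bounding all coordinates of all the $\xi_n^*$. Choose a rational $\lambda\in(0,1/2]$ with $\lambda\sum_i|T_{ij}|\le1/4$ for all $j$. Let
$$\Omega=\{(\xi,\mu,\rho)\in[0,L]^N\times[0,2]^N\times[0,2NL]\}.$$
Define $\Omega_0$ by $\xi=\xi^*_0$ and $\rho\le\mu\cdot T\xi_0^*$. Define $\Phi_1$ by
$$\xi'\ge T\xi,\qquad \mu\le\mathbf 1+\lambda T^{\mathsf T}\mu',\qquad \rho=\mathbf 1\cdot\xi'+\lambda\rho'.$$

Every path is bounded, so $\rho_0=\sum_{n\ge0}\lambda^n\,\mathbf 1\cdot\xi_{n+1}$. Telescoping then gives
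$$\rho_0-\mu_0\cdot T\xi_0=\sum_{n\ge0}\lambda^n\Big[\mu_n\cdot(\xi_{n+1}-T\xi_n)+(\mathbf 1+\lambda T^{\mathsf T}\mu_{n+1}-\mu_n)\cdot\xi_{n+1}\Big].\tag{9}$$

The four vectors in the two scalar products are nonnegative. If the path starts in $\Omega_0$, the left side is nonpositive, so every product vanishes. In each coordinate, the weights $\mu_n$ and $\mathbf 1+\lambda T^{\mathsf T}\mu_{n+1}-\mu_n$ add up to at least $1/2$. Thus each coordinate of $\xi_{n+1}$ equals either $0$ or the corresponding coordinate of $T\xi_n$. It is at least as large as both, so $\xi_{n+1}=(T\xi_n)_+$. This proves (ii).

For (i), take $\xi_n=\xi_n^*$ and $\rho_n=\sum_{k\ge0}\lambda^k\,\mathbf 1\cdot\xi^*_{n+k+1}$. Let $\Delta_n$ be the diagonal matrix with entry $1$ where $T\xi^*_n$ is positive and $0$ elsewhere. The map
$$(\mu_n)_n\mapsto\big(\Delta_n(\mathbf 1+\lambda T^{\mathsf T}\mu_{n+1})\big)_n$$
is a contraction, for the supremum norm, of the space of sequences in $[0,2]^N$. Its fixed point completes a path for which every term on the right of (9) is zero. That path starts in $\Omega_0$. ∎

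The last lemma is a standard simulation in the manner of *Siegelmann/Sontag* [1994, 1995]. We prove it in the form we need. Let $e_1,\dots,e_K$ be the unit vectors of $\mathbf R^K$, and let $e_0=0$.

*Lemma 4:* Let $k_1,k_2,\dots$ be a sequence in $\{1,\dots,K\}$. There are $T$ and $(\xi_n^*)$ as in Lemma 3, and a rational matrix $E$, such that each $E\xi_n^*$ belongs to $\{e_0,\dots,e_K\}$ and the nonzero terms are, in order, $e_{k_1},e_{k_2},\dots$. One can take $N=2K+2$. If the sequence is computable one can instead take $\xi^*_0$ rational, with $N$ depending on the sequence.

*Proof:* Put $B=2K+1$ and $\theta_n=\sum_{i\ge1}2k_{n+i}B^{-i}\in[0,1]$, so that $B\theta_n=2k_{n+1}+\theta_{n+1}$. Let
$$\xi_n^*=(1,b_0,\dots,b_{2K}),\qquad b_l=(B\theta_n-l)_+.$$
The difference $\chi_k=b_{2k-1}-b_{2k}$ equals $1$ for $k\le k_{n+1}$ and $0$ otherwise. Hence $\theta_{n+1}=b_0-2\sum_{k=1}^K\chi_k$ is a rational linear function of $\xi^*_n$, which gives $T$. Setting $\chi_{K+1}=0$, we have $(\chi_k-\chi_{k+1})_{k\le K}=e_{k_{n+1}}$, which gives $E$.

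Now suppose the sequence is computable. Counter machines compute all recursive functions [*Minsky*, 1967]. So there is a counter machine which starts with empty counters, runs forever, and visits $K$ distinguished states in the order $k_1,k_2,\dots$. In each state, the machine either increments a counter, or tests a counter for zero and decrements it if it is nonzero.

Encode a configuration by $(1,\sigma,\theta)$, where $\sigma$ is the indicator vector of the state and $\theta_j=2^{-c_j}$ for a counter with content $c_j$. The indicator of $c_j=0$ is $\zeta_j=(2\theta_j-1)_+$. For a transition $\tau$ leaving state $i$, the indicator $\varphi_\tau$ that it is taken is
$$\sigma_i,\qquad(\sigma_i+\zeta_j-1)_+\qquad\text{or}\qquad(\sigma_i-\zeta_j)_+,$$
according as $\tau$ is unconditional, requires $c_j=0$, or requires $c_j>0$. The transition multiplies each $\theta_j$ by a factor $\gamma_{\tau j}\in\{1/2,1,2\}$. The next configuration is
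$$\sigma'_i=\sum_{\tau\text{ entering }i}\varphi_\tau,\qquad\theta'_j=\sum_\tau(\gamma_{\tau j}\theta_j-2+2\varphi_\tau)_+.$$

All these quantities are nonnegative and bounded, and the constant $1$ is available as a coordinate. One step of the machine is therefore a composition of maps $x\mapsto(T_lx)_+$, $l=1,\dots,4$, with rational matrices $T_l$. Define $T$ on four blocks by
$$T(\xi^0,\xi^1,\xi^2,\xi^3)=(T_4\xi^3,\,T_1\xi^0,\,T_2\xi^1,\,T_3\xi^2).$$
Start with the initial configuration in block $0$ and zeros elsewhere. Block $0$ holds the successive configurations at times divisible by $4$, and it vanishes at other times. Let $E$ read, in that block, the indicators of the distinguished states. ∎

## 3. A Theorem

The statement for rational games uses one more notion.

*Definition:* A compact convex set $C\subset\mathbf R^d$ is *effective* if it is the solution set of a computable sequence of inequalities $\alpha_0+\sum_j\alpha_jz_j\le0$ with integer coefficients.

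*Remark:* By strict separation, every compact convex set is the solution set of some sequence of such inequalities. Only the computability of the sequence is a restriction.

*Theorem:* Let $C\subset\mathbf R^d$ be nonempty, compact and convex, and let $q^*=(5/6,1/6)$.

(a) There are a game with $|S|=2$ and piecewise bilinear $u$, and an injective affine map $\iota:\mathbf R^d\to\mathbf R^R$, such that
$$\max_p v(p,q^*)=0\qquad\text{and}\qquad M(q^*)=\iota(C).\tag{10}$$
One can take $|R|=18d+48$, with $|I|$ and $|J|$ bounded in terms of $d$ alone.

(b) If $C$ is effective, (10) can be achieved with $|S|=2$, piecewise bilinear $u$, rational payoffs and rational $\iota$. The sizes of $R,I,J$ then depend on $C$.

(c) Conversely, suppose that $M(q)=\iota(C)$ for some game with rational payoffs, some rational $q$, and some injective rational affine map $\iota$. Then $C$ is effective.

*Proof:* We prove (a) and (b) together. After a rational affine change of coordinates, we may assume $C\subset[0,1]^d$. Put $z_0=1$, and let $C$ be defined by a sequence of integer inequalities $\sum_{j=0}^d\alpha_jz_j\le0$, computable in case (b).

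*Step 1: testing the inequalities.* Consider a register $h$, initially $0$, and the following $K=2d+4$ instructions:

- add or subtract a coordinate: $h'=h\pm z_j$, for $0\le j\le d$;
- halve: $h'=h/2$;
- test and reset: require $h\le0$, and set $h'=0$.

Instruction $0$ is $h'=h$. With $H=2d+2$, instruction $k$ defines a rational polytope $\Psi_k$ of triples $(z,h,h')\in[0,1]^d\times[-H,H]^2$.

To test one inequality, write $\alpha_j=\sum_{i=0}^{l-1}2^i\beta_{ij}$ with $\beta_{ij}\in\{-1,0,1\}$. For $i=0,\dots,l-1$, add the nonzero terms $\beta_{ij}z_j$ one at a time, and then halve. We have $|h|\le d+1$ after each halving, and $|h|\le H$ throughout. The final content is $2^{-l}\sum_j\alpha_jz_j$, to which we apply the test.

Treating the inequalities in turn gives a sequence of instructions $k_1,k_2,\dots$ that does not depend on $z$. It can be executed forever if and only if $z\in C$. In case (b) it is computable.

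*Step 2: one polytope.* Apply Lemmas 4 and 3 to this sequence, and put
$$\Psi=\operatorname{conv}\bigcup_{k=0}^K\{e_k\}\times\Psi_k.$$
The points $e_0,\dots,e_K$ are affinely independent, so the section of $\Psi$ over $e_k$ is exactly $\Psi_k$.

Let $Y'=\Omega\times[0,1]^d\times[-H,H]$, with points $(\omega,z,h)$, where $\omega=(\xi,\mu,\rho)$. Define a polytope $\Phi'\subset Y'\times Y'$ by
$$(\omega,\omega')\in\Phi_1,\qquad z'=z,\qquad(E\xi,z,h,h')\in\Psi.$$
By Lemma 3, a point $z\in[0,1]^d$ belongs to $C$ if and only if $(\omega,z,0)$ is viable for some $\omega\in\Omega_0$.

We absorb the choice of $\omega$ into an initial move. Add a first coordinate, called the *flag*, which brings the dimension to $m=2N+d+3$. Put $\hat z=(1,z_1,\dots,z_d,0,\dots,0)\in\mathbf R^m$, and
$$Y_0=\{\hat z\mid z\in[0,1]^d\},\qquad Y=\operatorname{conv}\big(Y_0\cup(\{0\}\times Y')\big).$$
Let $\Phi$ be the convex hull of the two polytopes
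$$\{(\hat z,(0,\omega,z,0))\mid z\in[0,1]^d,\ \omega\in\Omega_0\}\quad\text{and}\quad\{((0,y),(0,y'))\mid(y,y')\in\Phi'\}.$$
These are the faces of $\Phi$ on which the first point has flag $1$ and flag $0$, respectively. The second point always has flag $0$. Consequently
$$\hat z\in Y_0\text{ is viable for }\Phi\iff z\in C.\tag{11}$$

*Step 3: isolating the initial points.* Take the game (3) associated with $(Y,\Phi)$. For $p=(\kappa,y,y')$, let $f(p)$ be $1$ minus the flag of $y$. Put $Z=X_1\cup W_1$. The affine function $f$ equals $1$ on $W_1$. On $X_1$ it is nonnegative and vanishes exactly on $x_1(Y_0)$.

Let $D\ge1$ be an integer bounding the diameter of $P$ in the coordinates $(\kappa,y,y')$. Then $f(p)\ge-\operatorname{dist}(p,Z)\ge-D\,\delta(p,Z)$ on $P$. The affine function $\ell=1-\kappa+f/D$ therefore satisfies
$$\ell(p)-u(p,3)=f(p)/D+3\delta(p,Z)\ge2\delta(p,Z)\ge0.$$
The left side vanishes exactly on $x_1(Y_0)$, and there $\ell=0$. Since this set is convex, $\operatorname{Cav}u(\cdot,3)\le\ell$, again with equality only on $x_1(Y_0)$. By convexity in $t$, (2) and Lemma 2,
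$$v(p,2)\le\tfrac12v(p,1)+\tfrac12v(p,3)\le\tfrac12\ell(p).$$

If $v(p,2)=\ell(p)/2$, then $p\in x_1(Y_0)$ and $v(p,1)=0$. By Lemma 2(ii) and (11), $p=x_1(\hat z)$ with $z\in C$. Conversely, at such a point Lemma 2(i) gives $v(p,2)\ge0=\ell(p)/2$.

Write $\ell(p)=\sum_r\ell^rp^r$, and replace $a_{ij}^{rs}$ by $a_{ij}^{rs}-\ell^r/2$. This subtracts $\ell/2$ from both $u$ and $v$. Since $t=2$ corresponds to $q^*$, the new game satisfies (10) with $\iota(z)=x_1(\hat z)$.

*Step 4: sizes and rationality.* In case (b), all the data above are rational.

In case (a), $N=4d+10$, so $m=9d+23$ and $|R|=18d+48$. Every polytope used is obtained from a number of inequalities bounded in terms of $d$, by boundedly many products, intersections, affine images and convex hulls. Its numbers of vertices and facets are therefore bounded in terms of $d$, and so is the number of pieces of its distance function. The proof of Lemma 1 then bounds $|I|$ and $|J|$.

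*Step 5: proof of (c).* Take an integer $c$ with $|v_n-v|\le c/\sqrt n$. Then
$$M(q)=\bigcap_{n\ge1}\big\{p\in P\mid v_{n^2}(p,q)\ge\max v_{n^2}(\cdot,q)-2c/n\big\}.$$
By Lemma 2 of *Ponssard/Sorin* [1980], $v_{n^2}(p,q)$ is the value of an explicit maximizing linear program in which $p$ appears only, and linearly, on the right side of the constraints. Here that program is rational. Each set in the intersection is thus the projection of a rational polyhedron computable from $n$. Elimination of variables lists its inequalities. Substituting $p=\iota(z)$ gives a computable sequence of inequalities defining $C$. ∎

*Remark:* Lemma 2 alone gives a small nonpolyhedral instance. Take $Y=[-2,2]^2$, and define $\Phi$ by
$$y-(y_1'/2,\;y_2'/3)\in\{(\tau,\tau)\mid-1\le\tau\le1\}.$$
The viable points are the sums $\sum_{n\ge0}\tau_n(2^{-n},3^{-n})$ with $|\tau_n|\le1$. They form a convex set with infinitely many sides. This set is a plane section of the set of maximizers of $v(\cdot,1)$ in a rational game with $|R|=6$ and $|S|=2$.

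## 4. Applications

### 4.1 A Universal Game

*Corollary 1:* For each $d$ there is one rational game, with $|S|=2$ and piecewise bilinear $u$, such that every nonempty compact convex subset of $\mathbf R^d$ is affinely isomorphic to the intersection of $M(q^*)$ with an affine subspace.

*Proof:* Convex sets with this universal property are due to *Grząślewicz* [1981]. By part (b) of the theorem, it suffices to give an effective one.

Enumerate computably all rational affine functions $g_1,g_2,\dots$ that are at most $1$ on $[0,1]^d$. Among the $2^n$ closed intervals at stage $n$ of the construction of the ternary Cantor set, let $\Lambda_n$ be the union of those whose $n$th digit is $2$. Let $U$ consist of the points $(z,a,b)\in[0,1]^{d+2}$ such that
$$g_n(z)\le9^n(b-2ca+c^2)\qquad\text{for all }n\text{ and all rational }c\in\Lambda_n.$$
This set is effective.

Take $a$ in the Cantor set and $b=a^2$, so that the right side is $9^n(a-c)^2$. Its infimum over $c$ is $0$ if the $n$th digit of $a$ is $2$, and at least $1$ otherwise. The section of $U$ at $(a,a^2)$ is thus cut out of the cube by the inequalities $g_n\le0$ selected by the digits of $a$. Every compact convex subset of the cube arises in this way. ∎

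For $d\ge2$, the limit value of this game is not definable in any o-minimal expansion of the real field. Indeed, some section of $M(q^*)$ has a countably infinite set of extreme points, whereas definable sets are finite or uncountable. In particular, $v$ has no finite piecewise description by algebraic functions, exponentials and logarithms.

### 4.2 Computation of the Pieces

For a finite game with rational payoffs, the pieces of the value have rational vertices, and finitely many evaluations determine the value everywhere. The limit value can still be approximated to any precision, but its pieces cannot in general be located.

*Corollary 2:* Among rational games with $|S|=2$ and piecewise bilinear $u$, there is one for which $M(q^*)$ is a segment with a noncomputable endpoint. There is another for which no algorithm decides, given a rational $p$, whether $v(p,q^*)=0$.

*Proof:* Let $G$ be a recursively enumerable, nonrecursive set of positive integers. For the first game, apply part (b) to $C=[0,\,1-\sum_{n\in G}4^{-n}]$.

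For the second, let $C$ be the subset of $[0,1]^2$ defined by
$$z_2-\frac{2z_1}{n}+\frac1{n^2}\ge\frac1{n^2(n+1)^2}\qquad(n\in G).$$
At $z=(1/k,1/k^2)$ the left side is $(1/k-1/n)^2$. So this point belongs to $C$ exactly when $k\notin G$. ∎

### 4.3 Infinitely Repeated Games

The maxmin and minmax of the infinitely repeated game are $\operatorname{Cav}\operatorname{Vex}u$ and $\operatorname{Vex}\operatorname{Cav}u$ [*Aumann/Maschler*, 1995], and $v$ lies between them. The LP argument of Ponssard and Sorin does carry over to these two functions.

*Proposition:* If $u$ is piecewise bilinear, so are the maxmin and the minmax. For given $R$ and $S$, piecewise bilinearity of $u$ implies that of $v$ in all games if and only if $\min(|R|,|S|)=1$.

*Proof:* Let $p_1,\dots,p_N$ be the vertices of the polytopes $C_k$. They span $\mathbf R^R$, and
$$\operatorname{Cav}u(p,q)=\max\Big\{\sum\lambda_iu(p_i,q)\ \Big|\ \lambda\ge0,\ \sum\lambda_ip_i=p\Big\}.$$
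On each $D_l$ the objective is linear in $q$. For a given basis, primal feasibility is a system of linear inequalities in $p$, and dual feasibility is one in $q$. Where both hold, the value is bilinear. Every $(p,q)$ has a basis satisfying both.

Cutting $P$ and the $D_l$ by all the hyperplanes involved shows that $\operatorname{Cav}u$ is piecewise bilinear. The same argument applies to Vex, and the first assertion follows.

If one player has a single type, the maxmin and minmax coincide, so they equal $v$. If both have at least two, take the game of section 5 and duplicate types as needed. The average game remains piecewise bilinear. On a product of two edges of $P$ and $Q$, the limit value is that of section 5, which is not piecewise bilinear. ∎

In the games of the theorem, therefore, $u$, every $v_n$, the maxmin and the minmax are all piecewise bilinear, whatever the set $C$.

## 5. An Example

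Let $|R|=|S|=2$, and
$$A^{21}=-A^{11}=\begin{pmatrix}0&-2&-2\\1&-1&-2\end{pmatrix},\qquad A^{22}=-A^{12}=\begin{pmatrix}0&0&0\\1&1&2\end{pmatrix}.$$
Write $p=p^1$, $p'=1-p$, $q=q^1$ and $q'=1-q$. The average game is
$$(1-2p)\begin{pmatrix}0&-2q&-2q\\1&1-2q&2-4q\end{pmatrix}.$$
The second row dominates for $p\le1/2$, and the first for $p\ge1/2$. Hence
$$u(p,q)=(1-2p)_+\,\min(1-2q,\;2-4q),$$
which is bilinear on each quarter of the square. We claim that $v$ is the continuous function
$$w(p,q)=\begin{cases}
p'(1-2q)^2/q'&\text{if }q\le\min(p,1/2)\quad\text{(region 1)},\\[2pt]
(1-2p)(q'/p'-2q)&\text{if }p\le\min(q,1/2)\quad\text{(region 2)},\\[2pt]
0&\text{if }p,q\ge1/2\quad\text{(region 3)}.
\end{cases}$$

As a function of $p$, $w$ is concave in region 2 and affine in the other two. On the diagonal between regions 1 and 2, both slopes equal $4q-1/q'$. Between regions 2 and 3 the slope drops from $8q-4\ge0$ to $0$. So $w$ is concave in $p$.

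As a function of $q$, $w$ is convex in region 1 and affine in the other two. On the diagonal both slopes equal $1/p'-4p'$. Between regions 1 and 3 both slopes are $0$. So $w$ is convex in $q$.

Next we compare $u$ and $w$:

- In region 3, $u=w$.
- In region 2, $u\ge w$, because $q'/p'\le\min(1,2q')$.
- In region 1, $u\le w$, because $(1-2p)_+/p'\le(1-2q)/q'$ for $p<1$, and both functions vanish at $p=1$.

A point of region 1 lies on the segment from $(q,q)$ to $(1,q)$. Along this segment $w$ is affine, and at its ends $w=u$. Together with concavity and the comparisons above, this gives $w=\operatorname{Cav}\min(u,w)$. In region 2 the segment from $(p,p)$ to $(p,1)$ has the same two properties, which gives $w=\operatorname{Vex}\max(u,w)$.

By uniqueness in (1), $v=w$. Since $v(\cdot,1/2)$ is strictly concave on $[0,1/2]$, the limit value is not piecewise bilinear.

## References

- *Ashkenazi-Golan, G., E. Solan, and A. Zseleva*: Characterizing the Value Functions of Polynomial Games. arXiv:1910.06798, 2019.
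- *Aumann, R.J., and S. Hart*: Bi-Convexity and Bi-Martingales. Israel Journal of Mathematics 54, 1986, 159–180.
- *Aumann, R.J., and M. Maschler*, with the collaboration of *R.E. Stearns*: Repeated Games with Incomplete Information. MIT Press, 1995.
- *Grząślewicz, R.*: A Universal Convex Set in Euclidean Space. Colloquium Mathematicum 45, 1981, 41–44.
- *Koessler, F., M. Laclau, J. Renault, and T. Tomala*: Splitting Games over Finite Sets. Mathematical Programming 203, 2024, 477–498.
- *Laraki, R.*: Variational Inequalities, System of Functional Equations, and Incomplete Information Repeated Games. SIAM Journal on Control and Optimization 40, 2001, 516–524.
- *Mangasarian, O.L.*: Linear Complementarity Problems Solvable by a Single Linear Program. Mathematical Programming 10, 1976, 263–270.
- *Mertens, J.F., and S. Zamir*: The Value of Two-Person Zero-Sum Repeated Games with Lack of Information on Both Sides. International Journal of Game Theory 1, 1971–1972, 39–64.
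- *Mertens, J.F., and S. Zamir*: Incomplete Information Games with Transcendental Values. Mathematics of Operations Research 6, 1981, 313–318.
- *Minsky, M.*: Computation: Finite and Infinite Machines. Prentice-Hall, 1967.
- *Ponssard, J.-P., and S. Sorin*: The LP Formulation of Finite Zero-Sum Games with Incomplete Information. International Journal of Game Theory 9, 1980, 99–105.
- *Siegelmann, H.T., and E.D. Sontag*: Analog Computation via Neural Networks. Theoretical Computer Science 131, 1994, 331–360.
- *Siegelmann, H.T., and E.D. Sontag*: On the Computational Power of Neural Nets. Journal of Computer and System Sciences 50, 1995, 132–150.
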